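# A Converse Distributed Internal Model Principle for Linear Time-Varying Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers whose internal models converge to a common linear time-invariant exosystem can synchronize heterogeneous uncertain linear agents. We ask whether this convergence is necessary. We consider square agents with uniform relative degrees, bounded linear time-varying controllers with Lipschitz output gains, and arbitrary time-varying digraphs. Synchronization is exponential, and states grow subexponentially. Assign to each agent its order, plus the number of transmission zeros of all other agents, plus one. Suppose that the controllers measure only output differences and have fewer states in total than the sum of these numbers. Then, for almost all values of the uncertain parameters, synchronization forces all agent states, inputs and outputs to converge to signals of one linear time-invariant exosystem. A smaller bound covers absolute output measurements, and no bound is needed if an agent with a zero cannot influence some other agent. For single-output agents the first bound is exact. At that order, periodic controllers robustly synchronize generic stable agents, over any fixed strongly connected digraph, on a waveform that no finite-dimensional linear time-invariant exosystem generates.

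## I. INTRODUCTION

Most designs for synchronizing heterogeneous linear agents rest on the internal model principle [2]. Wieland, Sepulchre and Allgöwer [3] proved its network version: if diffusively coupled controllers with constant matrices achieve exponential synchronization, then all agents follow a common linear time-invariant (LTI) exosystem. In that setting the dynamics of the synchronized network are time-invariant, and they supply the exosystem.

Many later controllers are time-varying, because the agents must first learn or negotiate their model [4], [5], [6]. Kawamura, Cai and Kishida [1] treat uncertain agents over time-varying digraphs with local internal models that move around the transmission zeros and converge to a common limit. Like [4], they close by proposing a *distributed internal model principle*, according to which convergence of the internal models yields regulation or synchronization.

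The classical principle is also a statement of necessity, and this direction is not addressed in [1]. It does not follow from [3], since the synchronized dynamics may now be an arbitrary time-varying system. Nonlinear versions of the principle [7], [8] lead to nonlinear exosystems, and the analysis of agreement trajectories in [9] concerns LTI couplings.

The closest results are centralized. Following work on periodic systems [10], Zha and Zhang [11] show that a finite-dimensional linear time-varying internal model exists exactly when the error-zeroing inputs span a finite-dimensional space modulo decaying terms. They also show that uncertain zero dynamics can violate this condition. A related obstruction for nonlinear plants is given in [12]. In these results the reference is prescribed. In a leaderless network, the common output may depend on the uncertain parameters of every agent, and we shall see that this freedom can remove the obstruction.

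This paper makes three contributions. All concern square agents with uniform relative degrees, bounded linear controllers with Lipschitz output gains, and exponential synchronization with subexponential states.

First, we prove the necessity direction for almost all parameter values, provided the controller order is below an explicit threshold. Neither the controllers nor the digraph need be periodic or convergent. If the $N$ agents have bounded orders and each has a zero, the threshold is quadratic in $N$. For large networks of such agents, it therefore covers every design whose order per agent is bounded.

Second, we show that necessity holds at every order if an agent with a zero has no directed path to some other agent.

Third, we show that necessity fails on strongly connected digraphs. We construct periodic controllers that robustly synchronize generic stable agents without any LTI internal model. For single-output agents measuring output differences, their order equals the threshold.

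Section II formulates the problem, and Section III proves the algebraic bounds behind the threshold. Section IV contains the main theorem and Section V the matching construction. Section VI gives examples, and Section VII concludes.

## II. PRELIMINARIES

Write $\partial=d/dt$, and let $\mathbb R_d[s]^q$ be the space of polynomial $q$-vectors of degree at most $d$. A signal is

- *negligible* if it is $O(e^{-\gamma t})$ for some $\gamma>0$;
- *moderate* if it is $O(e^{\gamma t})$ for every $\gamma>0$;
- *harmonic* if it equals $Qe^{St}w$ with $\sigma(S)\subset{\rm j}\mathbb R$, i.e. it is a finite sum of sinusoids with polynomial amplitudes;
- *asymptotically harmonic* if it is the sum of a harmonic and a negligible signal.

The last decomposition is unique. The product of a moderate and a negligible signal is negligible.

### A. Agents

Consider $N\ge2$ agents
$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i+D_iu_i,\tag{1}$$
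with $x_i\in\mathbb R^{n_i}$, $n_i\ge1$, and $u_i,y_i\in\mathbb R^q$. Agent $i$ has uniform relative degree $\rho_i\ge0$ and is given in the normal form
$$\dot\eta_i=\hat A_i\eta_i+\hat B_iy_i,\qquad u_i=\hat C_i\eta_i+\hat D_i(\partial)y_i.\tag{2}$$
Here $\hat D_i(s)$ is a polynomial matrix of degree $\rho_i$ with invertible leading coefficient, and $x_i=(\eta_i,y_i,\dots,y_i^{(\rho_i-1)})$. The $z_i:=n_i-q\rho_i$ eigenvalues of $\hat A_i$ are the transmission zeros. The transfer matrix $G_i$ has the inverse
$$H_i(s)=\hat D_i(s)+\hat C_i(sI-\hat A_i)^{-1}\hat B_i.$$

All coefficients in (2) are uncertain. They form a vector $\theta=(\theta_1,\dots,\theta_N)$ in the open set $\Theta$ on which the leading coefficients are invertible. "Almost every" refers to Lebesgue measure. If $\rho_i=0$, then $\theta_i\mapsto(A_i,B_i,C_i,D_i)$ is a diffeomorphism onto $\{\det D_i\ne0\}$, so we recover the uncertainty model of [1] for square agents. Strictly proper agents have $\rho_i\ge1$.

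Define
$$Z=\sum_iz_i,\qquad \nu_i^*=Z+q\rho_i+1=1+n_i+\sum_{j\ne i}z_j,\qquad \nu^*=\sum_i\nu_i^*.$$

### B. Controllers and Communication Digraphs

A *protocol* is a family of controllers
$$\dot\xi_i=\sum_{j=1}^N\big(E_{ij}(t)\xi_j+F_{ij}(t)y_j\big),\qquad u_i=K_i(t)\xi_i,\tag{3}$$
with $\xi_i\in\mathbb R^{\nu_i}$. Its order is $\nu=\sum_i\nu_i$. Every protocol is assumed to satisfy the following.

**Assumption 1.** The matrices in (3) are bounded, piecewise continuous and independent of $\theta$. Each $K_i$ is Lipschitz on some interval $[t_0,\infty)$.

For $j\neq i$, the edge $(j,i)$ is present at time $t$ if $E_{ij}(t)$ or $F_{ij}(t)$ is nonzero. The *union digraph* contains every edge that is ever present. The protocol is *relative* if $\sum_jF_{ij}(t)=0$ for all $i$ and $t$, so that outputs enter only through their differences. It is *output-coupled* if, in addition, $E_{ij}=0$ for $j\ne i$.

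### C. Problem Statement

**Definition 1.** A protocol *synchronizes* $\theta$ if every solution of (1), (3) is moderate and all differences $y_i-y_j$ are negligible.

**Definition 2.** A protocol has a *converging internal model* at $\theta$ if there are constant matrices $S,Q,\Pi_i,\Gamma_i$, with $\sigma(S)\subset{\rm j}\mathbb R$ and
$$\Pi_iS=A_i\Pi_i+B_i\Gamma_i,\qquad Q=C_i\Pi_i+D_i\Gamma_i,\tag{4}$$
such that the following holds. For every solution of (1), (3), there is a solution of $\dot w=Sw$ for which all $x_i-\Pi_iw$, $u_i-\Gamma_iw$ and $y_i-Qw$ are negligible.

Definition 2 concerns the signals that the controllers generate. Convergence of the matrices in (3) cannot be necessary, since a time-varying change of coordinates destroys it.

**Problem 1.** Determine when synchronization implies a converging internal model for almost every $\theta$.

### D. Motivating Example

Let $q=1$ and $G_i=b_i/\chi_i$, where $\chi_i=\det(sI-A_i)$. For any smooth signal $v$,
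$$u_i=\chi_i(\partial)\prod_{j\ne i}b_j(\partial)\,v,\qquad y_i=\prod_{j}b_j(\partial)\,v\tag{5}$$
is a trajectory of agent $i$, and the outputs coincide. Whatever $\theta$ is, $u_i$ lies in the span of the $\nu_i^*$ signals $v,\dot v,\dots,v^{(\nu_i^*-1)}$. Thus finitely many controller states can store all the required inputs even when $v$ is not harmonic. The difficulty is to prove that nothing cheaper than (5) exists, given only asymptotic information about an arbitrary protocol.

## III. DIMENSION OF THE SYNCHRONIZING INPUTS

For general $q$, put $\chi_i=\det(sI-A_i)$, $b_i=\chi_iG_i$ and $n=\sum_in_i$. Define the polynomial matrix $R_\theta(s)=\sum_{a=0}^nR_{\theta,a}s^a$ by
$$R_\theta u=(\chi_1b_iu_i-\chi_ib_1u_1)_{i=2,\dots,N}.$$
Its coefficients are rational in $\theta$ and continuous on $\Theta$. The equation $R_\theta u=0$ says that all $G_iu_i$ are equal.

We shall also use the *reduced network*, in which agent 1 is replaced by the fixed identity $y_1=u_1$. That agent has $z_1=\rho_1=0$ and no parameters. Lemmas 1, 2 and 5 also hold for the reduced network, with its own $\Theta$ and $\nu_i^*$.

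**Lemma 1.** Let $W\subset(\mathbb R[s]^q)^N$ be a finite-dimensional real subspace. Suppose that, for every $\theta$ in a nonempty open set, some nonzero $u\in W$ satisfies $R_\theta u=0$. Let $W_i$ consist of the elements of $W$ that vanish outside block $i$. Then $\dim W_i\ge\nu_i^*$ for all $i$. In particular, $\dim W\ge\nu^*$.

*Proof:* Let $d$ bound the degrees in $W$. Shrink the open set to a box on which every pair $(\hat C_j,\hat A_j)$ is observable and $\sigma(A_1)\cap\sigma(A_2)=\emptyset$. Both conditions are generic.

For $\theta$ in the box, the common value $y=G_ju_j$ is nonzero and has its poles in $\sigma(A_1)\cap\sigma(A_2)$. Since $G_1$ is proper, $y=\sum_ly_{[l]}s^l\in\mathbb R_d[s]^q$. The strictly proper part of $u_j=H_jy$ is
$$\hat C_j(sI-\hat A_j)^{-1}\sum_l\hat A_j^l\hat B_jy_{[l]},$$
and it vanishes. By observability,
$$\sum_l\hat A_j^l\hat B_jy_{[l]}=0,\qquad j=1,\dots,N.\tag{6}$$

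Fix $(\hat A,\hat B)$ in the box, and let $Y\subset\mathbb R_d[s]^q$ be the solution space of (6). On $Y$, the linear map
$$y\mapsto(H_1y,\dots,H_Ny)\bmod W$$
is not injective for an open set of $(\hat C,\hat D)$. Non-injectivity is expressed by the vanishing of minors, which are polynomials in $(\hat C,\hat D)$. It therefore holds for all $(\hat C,\hat D)$, including degenerate values. In the reduced network we may also replace $H_1=I$ by $0$: scale the other $H_j$ by $1/\tau$, multiply the map by $\tau$, and let $\tau\to0$.

Regard $W_i$ as a subspace of $\mathbb R[s]^q$. Take $H_j=0$ for $j\ne i$ and $H_i=c$, where $c(s)=s^{\rho_i}I+\cdots$ is any monic polynomial matrix of degree $\rho_i$. We obtain:

$(\star)$ Some nonzero $y\in\mathbb R_d[s]^q$ satisfies (6) and $cy\in W_i$.

For fixed $c$, this is again the non-injectivity of a linear map, now depending polynomially on $(\hat A,\hat B)$. Hence $(\star)$ holds for all $(\hat A,\hat B)$.

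Suppose that $\dim W_i\le Z+q\rho_i$. Choose real functionals $\lambda_\alpha(p)=\beta_\alpha^\top p(s_\alpha)$, $\alpha=1,\dots,Z+q\rho_i$, that are jointly injective on $W_i$, and whose last $q\rho_i$ members are jointly injective on $\mathbb R_{\rho_i-1}[s]^q$. Each requirement can be met by reducing the common kernel one functional at a time. Each therefore holds generically, so both can be met together.

By the second requirement, the lower coefficients of $c$ can be chosen so that $\beta_\alpha^\top c(s_\alpha)=0$ for $\alpha>Z$. Take ${\rm diag}(\hat A_j)={\rm diag}(s_1,\dots,s_Z)$, and let the stacked $\hat B_j$ have the rows $\beta_\alpha^\top c(s_\alpha)$, $\alpha\le Z$. Then (6) reads $\lambda_\alpha(cy)=0$ for $\alpha\le Z$. By $(\star)$, all the $\lambda_\alpha$ annihilate a nonzero element $cy\in W_i$, a contradiction. ∎

We next pass from polynomials to finite lists of numbers, which will be the derivatives of a signal at one instant. Given $m$, put $M=Nqm$ and $\kappa=Mn$. Fix a coordinate vector $e\in\mathbb R^{Nq}$. For $\Lambda=(\Lambda_0,\dots,\Lambda_{2\kappa})$ with $\Lambda_l\in\mathbb R^{Nq\times m}$, and for $\zeta\in\mathbb R^m$, define
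$$f(\Lambda,\theta,\zeta)=\Big(\sum_{a=0}^nR_{\theta,a}\Lambda_{l+a}\zeta\Big)_{l=0}^{2\kappa-n},\qquad h(\Lambda,\zeta)=\det\big(e^\top\Lambda_{a+b}\zeta\big)_{a,b=0}^{\kappa}.$$
Call $\Lambda$ *deficient* if $m<\nu^*$, or if for some $i$ the $i$th block rows of all $\Lambda_l$ vanish outside a common set of fewer than $\nu_i^*$ columns.

**Lemma 2.** If $\Lambda$ is deficient, then the set of $\theta$ for which some $\zeta$ satisfies $f=0$ and $h\ne0$ has empty interior.

*Proof:* Identify $Nq\times m$ matrices with $M$-vectors. Call a row $p(s)=\sum_{a=0}^np_as^a\in\mathbb R[s]^{1\times M}$ a *relation* if
$$\sum_ap_a\Lambda_{l+a}=0\qquad\text{for }0\le l\le2\kappa-n.$$
Choose a basis $\mathcal P$, consisting of polynomial matrices, of the common kernel of all relations over the field $\mathbb R(s)$.

Let $f=0$ and $h\ne0$. Each component of the map $X\mapsto R_\theta(s)X\zeta$ is a relation. Hence $R_\theta P\zeta=0$ for every $P\in\mathcal P$.

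We claim that $P\zeta\ne0$ for some $P\in\mathcal P$. Otherwise the nonzero constant functional $c:X\mapsto e^\top X\zeta$ vanishes on the common kernel. It is then an $\mathbb R(s)$-combination of at most $M$ independent relations $p^k$. Cramer's rule gives
$$\Delta(s)c=\sum_kg_k(s)p^k(s)$$
with polynomials $\Delta\ne0$ and $g_k$ satisfying $\deg\Delta\le\kappa$ and $\deg g_k\le\kappa-n$. Apply this identity to $\Lambda$, with $s$ acting as the index shift. We obtain $\sum_a\Delta_a\,e^\top\Lambda_{l+a}\zeta=0$ for $0\le l\le\kappa$, which contradicts $h\neq0$.

The set in the lemma is thus covered by the finitely many closed subsets of $\Theta$ on which $R_\theta$ has a nonzero null vector in $W=P\mathbb R^m$, $P\in\mathcal P$. If it had an interior point, so would one of these subsets. Lemma 1 would then give $m\ge\nu^*$ and $\dim W_i\ge\nu_i^*$ for all $i$.

The first inequality excludes the first kind of deficiency. For the second kind, an entry that vanishes in every $\Lambda_l$ defines a relation, so it also vanishes in $P$. This gives $\dim W_i<\nu_i^*$, again a contradiction. ∎

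## IV. MAIN RESULT

**Theorem 1.** Consider the agents (1), (2) and a protocol (3) satisfying Assumption 1. Suppose that one of the following holds.

(i) The protocol is relative and $\nu<\nu^*$.

(ii) The protocol is output-coupled and $\nu_i<\nu_i^*$ for at least one $i$.

(iii) $\nu<\nu^*-(N+1)\min_in_i$.

(iv) In the union digraph, some agent $j$ with $z_j\ge1$ has no directed path to some other agent.

Then, for almost every $\theta\in\Theta$, if the protocol synchronizes $\theta$, it has a converging internal model at $\theta$.

**Remark 1.** If all $z_i\ge1$, then $\nu^*\ge N(N+1)$, so (iii) holds whenever $\nu<(N+1)(N-\min_in_i)$. Part (ii) says that one small controller constrains the entire network, however large the others are.

**Remark 2.** The matrices in (3) may be produced by any consensus or estimation law, linear or not, that is unaffected by the plants. The synchronizing controller of [1] has this form, and satisfies Assumption 1 when its gain is a locally Lipschitz function of the estimated eigenvalues. Its order per agent does not depend on $N$.

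The proof uses three more lemmas, proved in the Appendix.

**Lemma 3.** (a) If $x$ is moderate, $\dot x=Ax+g$, and $g$ is asymptotically harmonic, then so is $x$.

(b) If $g$ is asymptotically harmonic and $g^{(l)}$ is locally Lipschitz with moderate derivative, then $\dot g,\dots,g^{(l)}$ are asymptotically harmonic.

Closed-loop signals need not be smooth, so we filter them. Put $\ell=2\kappa+1$, and let $\varphi$ be the convolution of $\ell$ copies of $e^{-t}\mathbf 1_{[0,1]}(t)$. It is supported in $[0,\ell]$, and its derivatives up to order $2\kappa$ are bounded functions. Write $\bar g=\varphi*g$. With $\mathsf T$ the unit delay,
$$(\partial+1)^\ell\bar g=(1-e^{-1}\mathsf T)^\ell g.\tag{7}$$

The next lemma is a continuous-time analogue of Hadamard's Hankel-determinant criterion for the poles of a power series [13].

**Lemma 4.** Let $g$ be a scalar, locally Lipschitz signal with $g$ and $\dot g$ moderate. If $\det(\bar g^{(a+b)})_{a,b=0}^\kappa$ is negligible, then $g$ is asymptotically harmonic.

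The last lemma makes Lemma 2 quantitative, uniformly in $\Lambda$.

**Lemma 5.** Let $\mathcal X$ be a compact semialgebraic set of deficient $\Lambda$, and let $\Omega\subset\Theta$ be a closed ball. Define
$$\mathcal B(\Lambda,\varepsilon,\delta)=\{\theta\in\Omega:\ |f|\le\varepsilon\text{ and }|h|\ge\delta\text{ for some }|\zeta|\le1\}.$$
There are $a,C,\varepsilon_0>0$ such that ${\rm vol}\,\mathcal B(\Lambda,\varepsilon,\varepsilon^a)\le C\varepsilon^a$ for all $\Lambda\in\mathcal X$ and $0<\varepsilon\le\varepsilon_0$.

*Proof of Theorem 1:* Let $\mathcal E$ be the set of synchronized $\theta$ for which, along some solution, $y_1$ is not asymptotically harmonic. Any other output in place of $y_1$ defines the same set.

*Step 1: It suffices to show that $\mathcal E$ is null.* Let $\theta\notin\mathcal E$ be synchronized. All $y_i$ are asymptotically harmonic, and so are all $\eta_i$ by Lemma 3(a). The signal $y_i^{(\rho_i)}$ is linear in $(x_i,u_i)$, so by Assumption 1 it has a moderate derivative for large $t$. Lemma 3(b) and (2) show that $x_i$ and $u_i$ are asymptotically harmonic.

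The harmonic parts of $(x_i,u_i,y_i)_{i=1}^N$ depend linearly on the initial state and have equal outputs. They satisfy (1), as follows by taking harmonic parts in its integrated form. Together with their derivatives, they span a finite-dimensional space of such trajectories. Let $S$ represent $\partial$ on this space, and let $\Pi_i,\Gamma_i,Q$ represent evaluation of $x_i,u_i,y_1$ at time zero. Then (4) and Definition 2 hold.

We also note that $\mathcal E$ is a Borel set. Solutions depend continuously on $\theta$, and only a basis of initial states needs to be tested. Being moderate or negligible is a countable combination of closed conditions. Being asymptotically harmonic is the union over $k\in\mathbb N$ of the following closed conditions: $|y_1(t)-Qe^{St}w|\le ke^{-t/k}$ for all $t$, for some $k\times k$ matrix $S$ with imaginary spectrum and with $|S|,|Q|,|w|\le k$.

*Step 2: Cases (i) and (ii).* Put $\zeta=\xi$, $U=u$ and $m=\nu$. Since the protocol is relative, every solution at a synchronized $\theta$ satisfies
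$$\dot\zeta=E(t)\zeta+\text{negligible},\qquad U=K(t)\zeta,\tag{8}$$
where $E$ and $K$ do not depend on $\theta$. Let $\Psi$ be the transition matrix of $E$. For $t\ge\ell$, define
$$\Lambda_l(t)=\int_0^\ell\varphi^{(l)}(\tau)K(t-\tau)\Psi(t-\tau,t)\,d\tau,\qquad 0\le l\le2\kappa.$$
These matrices are bounded, continuous in $t$ and independent of $\theta$. In case (ii) they are block diagonal. In both cases, all $\Lambda(t)$ lie in one compact semialgebraic set $\mathcal X$ of deficient lists.

Variation of constants on $[t-\ell,t]$ gives
$$\bar U^{(l)}(t)=\Lambda_l(t)\zeta(t)+\text{negligible}.\tag{9}$$
The agents satisfy $\chi_i(\partial)y_i=b_i(\partial)u_i$ in the sense of distributions. The blocks of $R_\theta(\partial)\bar U$ are therefore $\chi_1(\partial)\chi_i(\partial)(\bar y_i-\bar y_1)$, whose derivatives up to order $2\kappa-n$ are negligible. By (9), $f(\Lambda(t),\theta,\zeta(t))$ is negligible.

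Fix $\Omega$, $e$ and $\gamma>0$, and take $a$ from Lemma 5. Call $t$ *bad* for $\theta$ if
$$\theta\in\mathcal B(\Lambda(t),e^{-\gamma t},e^{-a\gamma t}).$$
The set of such pairs $(t,\theta)$ is closed. Lemma 5 and Tonelli's theorem give
$$\int_\Omega\int_{\{t\text{ bad for }\theta\}}e^{a\gamma t/2}\,dt\,d\theta<\infty.$$
For almost every $\theta\in\Omega$, the bad times in $[t,\infty)$ thus have measure $O(e^{-a\gamma t/2})$. Discard the exceptional $\theta$ for all coordinate vectors $e$, all rational $\gamma>0$, and countably many balls covering $\Theta$.

Take a remaining synchronized $\theta$ and any solution. Choose a rational $\gamma>0$ with $|f(\Lambda(t),\theta,\zeta(t))|\le e^{-\gamma t}$ for large $t$. Since $\zeta$ is moderate, the vector
$$\tilde\zeta(t)=e^{-a\gamma t/(2\kappa+2)}\zeta(t)$$
eventually lies in the unit ball, and it satisfies the same bound on $f$. At every large time that is not bad, we must therefore have $|h(\Lambda(t),\tilde\zeta(t))|<e^{-a\gamma t}$. As $h$ is homogeneous of degree $\kappa+1$ in $\zeta$, this means
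$$|h(\Lambda(t),\zeta(t))|<e^{-a\gamma t/2}.$$

Let $g=e^\top U$. By (9), the determinant in Lemma 4 differs from $h(\Lambda(t),\zeta(t))$ by a negligible term. By (7), this determinant has a moderate derivative. Every large $t$ is within $O(e^{-a\gamma t/2})$ of a time that is not bad, so the determinant is negligible.

Lemma 4 shows that every component of $U$ is asymptotically harmonic. By Lemma 3(a), so are $x_1$ and $y_1$. Hence $\theta\notin\mathcal E$.

*Step 3: Case (iii).* Relabel the agents so that $n_1$ is smallest, and fix $\theta_1$. Put
$$\zeta=(x_1,\xi),\qquad U=(y_1,u_2,\dots,u_N),\qquad m=n_1+\nu.$$
Replacing every $y_j$ in (3) by $y_1=C_1x_1+D_1K_1\xi_1$ introduces a negligible error. Hence (8) holds with new matrices $E,K$ that satisfy Assumption 1 and do not depend on $(\theta_2,\dots,\theta_N)$.

The signal $U$ is the input of the reduced network, whose threshold is
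$$\nu^*-Nz_1-q\rho_1\ \ge\ \nu^*-Nn_1\ >\ m.$$
Step 2 applies to that network. Thus every section of $\mathcal E$ with fixed $\theta_1$ is null, and $\mathcal E$ is null by Fubini's theorem.

*Step 4: Case (iv).* Suppose that $j$ has no path to $i$. Let $\mathcal V_r$ consist of $i$ and all nodes with a path to $i$. No edge enters $\mathcal V_r$ from outside, and $j\notin\mathcal V_r$. Split $\theta=(\theta',\theta'')$ into the parameters inside and outside $\mathcal V_r$.

Build a larger network from one copy of $\mathcal V_r$ and $k$ copies of the remaining agents and their controllers. Each copy receives the same signals from $\mathcal V_r$ and has its own parameter $\theta''_l$. A solution, restricted to $\mathcal V_r$ and one copy, is a solution of the original network.

Consequently, if $(\theta',\theta_l'')\in\mathcal E$ for all $l$, then $(\theta',\theta''_1,\dots,\theta''_k)$ lies in the exceptional set of the larger network. That set therefore has measure at least
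$$\int\big({\rm vol}\{\theta'':(\theta',\theta'')\in\mathcal E\}\big)^k\,d\theta'.$$
The larger network has at most $kN$ agents and controller order at most $k\nu$. It has at least $k$ agents and $k$ zeros, so its threshold is at least $k^2$. For large $k$ it satisfies (iii). The integral must then vanish, and $\mathcal E$ is null. ∎

## V. SYNCHRONIZATION WITHOUT A CONVERGING INTERNAL MODEL

We now make trajectories of the type (5) attractive.

### A. Distributed Controller

Let $a_{ij}(t)\ge0$ be bounded, piecewise continuous weights with Laplacian $L(t)$.

**Assumption 2.** There is a constant vector $\pi$ with positive entries such that $\pi^\top L(t)=0$ for all $t$. There are $T,\delta>0$ such that, for every $t$, the edges with $\int_t^{t+T}a_{ij}\ge\delta$ form a strongly connected digraph.

This covers all fixed strongly connected digraphs, as well as balanced time-varying digraphs that are uniformly connected in the stated sense.

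Let $v$ be a real-analytic periodic function with infinitely many nonzero Fourier coefficients, for example $v(t)=e^{\cos t}$. Put $d=\lfloor Z/q\rfloor$ and
$$V_i(t)=\big[\,v(t)I_q\ \ \dot v(t)I_q\ \cdots\ v^{(d+\rho_i)}(t)I_q\,\big].$$
Let $\Theta_s\subset\Theta$ be the nonempty open set on which all $A_i$ are Hurwitz. For $\theta\in\Theta_s$, let $X_i(t)$ be the periodic solution of $\dot X_i=A_iX_i+B_iV_i$, and put $\Phi_i=C_iX_i+D_iV_i$. Write $\Phi_i^0$ for $\Phi_i$ at a nominal parameter $\theta^0$. The controller is
$$\dot\xi_i=\varepsilon\,\Phi_i^0(t)^\top\sum_ja_{ij}(t)(y_j-y_i),\qquad u_i=V_i(t)\xi_i.\tag{10}$$

This is a filtered-regressor gradient law, and its stability proof follows the slow-adaptation method of [14]. What makes exact synchronization robust is the choice of $V_i$. The agents share $v$, $Z$, $\varepsilon$ and a clock.

The protocol is output-coupled, with
$$\nu_i=q(d+\rho_i+1)\le\nu_i^*+q-1.$$
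We have $\nu_i=\nu_i^*$ whenever $q$ divides $Z+1$, and in particular when $q=1$.

### B. Result

**Theorem 2.** Let Assumption 2 hold. For every $\theta^0$ in an open subset of $\Theta_s$ of full measure, and every sufficiently small $\varepsilon>0$, there is a neighborhood of $\theta^0$ on which the following hold.

(a) The protocol (10) synchronizes every $\theta$, with bounded solutions.

(b) For all initial states outside a proper subspace, the outputs converge to a periodic signal with infinitely many nonzero Fourier coefficients. In particular, there is no converging internal model.

*Proof:* Define
$$\mathcal N(\theta)=\{\xi:\ \Phi_1(t)\xi_1=\dots=\Phi_N(t)\xi_N\text{ for all }t\}.$$
The system (6) has $Z$ equations in $q(d+1)>Z$ unknowns, so it has a nonzero solution $y\in\mathbb R_d[s]^q$. Each $H_iy$ is then a polynomial of degree at most $d+\rho_i$. Taking its coefficients as $\xi_i$ gives
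$$\Phi_i\xi_i=y(\partial)v\not\equiv0\quad\text{for all }i.\tag{11}$$
Thus $\mathcal N(\theta)\neq0$ for every $\theta\in\Theta_s$.

The space $\mathcal N(\theta)$ is the kernel of a Gram matrix that is analytic in $\theta$. Its dimension is therefore locally constant on an open set of full measure. Take $\theta^0$ in this set.

Use the inner product $\sum_i\pi_i\xi_i^\top\xi_i'$, and put $\mathcal M=\mathcal N(\theta^0)^\perp$. For $\theta$ near $\theta^0$, the projection $P$ onto $\mathcal M$ along $\mathcal N(\theta)$ exists and is continuous in $\theta$. In block-diagonal notation, set
$$\psi=P\xi,\qquad\tilde x=x-X\xi,\qquad\mathcal L=L\otimes I_q.$$
The stacked output is $\Phi\xi+C\tilde x$, and $\mathcal L\Phi$ vanishes on $\mathcal N(\theta)$. Hence $\dot\xi=-\varepsilon r$, and
$$\dot\psi=-\varepsilon Pr,\qquad\dot{\tilde x}=A\tilde x+\varepsilon Xr,\qquad r=\Phi^{0\top}\mathcal L(\Phi\psi+C\tilde x).\tag{12}$$

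First let $\theta=\theta^0$, and put $M_t=\int_t^{t+T}P\Phi^\top\mathcal L\Phi\,d\tau$. Since $\pi^\top L=0$, for $\psi\in\mathcal M$ we have
$$\langle\psi,M_t\psi\rangle=\frac12\sum_{i,j}\pi_i\int_t^{t+T}a_{ij}\,|\Phi_i\psi_i-\Phi_j\psi_j|^2\,d\tau.\tag{13}$$

Fix a unit vector $\psi\in\mathcal M$. The functions $\Phi_i\psi_i$ are not all equal, so each window contains an edge with $\int a_{ij}\ge\delta$ that joins two different ones. Their squared difference is analytic, periodic and not identically zero. It therefore exceeds a positive constant, independent of $t$, outside a subset of the window of measure at most $\delta/(2\sup a_{ij})$.

It follows that the infimum of (13) over $t$ is positive. This infimum is continuous in $\psi$, since the $M_t$ are uniformly bounded. By compactness, $\langle\psi,M_t\psi\rangle\ge c|\psi|^2$ for some $c>0$ and all $t$.

Enlarge $T$ so that $|e^{AT}|\le1/2$. The lower bound is preserved. Uniformly in $t$, the transition of (12) over $[t,t+T]$ satisfies
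$$\psi^+=\psi-\varepsilon M_t\psi+O(\varepsilon^2|\psi|+\varepsilon|\tilde x|),\qquad
\tilde x^+=e^{AT}\tilde x+O(\varepsilon|\psi|+\varepsilon|\tilde x|).$$
Bound the cross terms $O(\varepsilon|\psi||\tilde x|)$ by $|\tilde x|^2/4+O(\varepsilon^2|\psi|^2)$. For small $\varepsilon$ this yields
$$|\psi^+|^2+|\tilde x^+|^2\le(1-c\varepsilon)(|\psi|^2+|\tilde x|^2).$$

The coefficients of (12) are continuous in $\theta$, uniformly in $t$, so a strict contraction persists near $\theta^0$. Then $\psi$, $\tilde x$ and $\dot\xi$ are negligible. Hence $\xi$ converges exponentially to some $\xi^\infty\in\mathcal N(\theta)$, which proves (a).

The limit output $y^\infty=\Phi_1\xi_1^\infty$ depends linearly on the initial state. Every element of $\mathcal N(\theta)$ occurs as $\xi^\infty$, by starting there with $\tilde x=0$. By (11), $y^\infty\ne0$ outside a proper subspace of initial states.

The Fourier coefficients of $y^\infty$ are those of $v$ multiplied by a rational function of the frequency. If $y^\infty\ne0$, infinitely many of them are therefore nonzero. Such a signal is not asymptotic to a harmonic one. Indeed, a bounded harmonic signal is a finite trigonometric sum, and an almost periodic function that tends to zero vanishes. This proves (b). ∎

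Together, the two theorems give an exact answer to Problem 1 in the following setting.

**Corollary 1.** Let $q=1$ and $z_i\ge1$ for all $i$. Fix a digraph $\mathcal G$ and orders $\nu_1,\dots,\nu_N$. The following are equivalent.

(a) Some output-coupled protocol with these orders, using only edges of $\mathcal G$, synchronizes a set of $\theta$ of positive measure without a converging internal model.

(b) $\mathcal G$ is strongly connected, and $\nu_i\ge1+n_i+\sum_{j\ne i}z_j$ for every $i$.

For relative protocols of prescribed total order $\nu$, the same equivalence holds with the order condition $\nu\ge\nu^*$.

*Proof:* Necessity follows from parts (i), (ii) and (iv) of Theorem 1. For sufficiency, apply Theorem 2 and add decoupled stable states if needed. ∎

## VI. EXAMPLES

### A. Agents with Purely Imaginary Zeros

Couple two agents in both directions, with nominal models
$$G_1=\frac{s^2+1}{(s+1)^3},\qquad G_2=\frac{s^2+4}{(s+2)^3}.$$
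Here $Z=4$ and $\nu_1^*=\nu_2^*=6$. Take $v=e^{\cos t}$, whose Fourier coefficients $v_k$ are all positive.

The space $\mathcal N(\theta)$ consists of the polynomial pairs of degree at most five with $G_1p_1=G_2p_2$. Near the nominal value, the polynomials $\chi_1b_2$ and $\chi_2b_1$ are coprime and have degree five. Hence $\dim\mathcal N(\theta)=1$ there, and the proof of Theorem 2 applies. The outputs converge to a multiple of $b_1(\partial)b_2(\partial)v$, formed with the true numerators.

At the nominal value this signal has Fourier coefficients $(1-k^2)(4-k^2)v_k$. The network removes exactly the frequencies that its agents block and keeps all the others. No non-resonance condition or zero-avoidance rule is needed.

If either controller has at most five states, Theorem 1(ii) rules out such behavior for almost every $\theta$, for every output-coupled protocol.

### B. Synchronization without a Rate

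Exponential convergence in Definition 1 cannot be replaced by mere convergence. Take $q=1$, a fixed strongly connected digraph, and minimal nominal agents of bounded order with $z_i\ge1$ and no zeros at $\pm{\rm j}$. Let $\omega(t)=1+\delta\sin\log(1+t)$, and give each agent the generator
$$\dot w_i=\omega(t)\begin{bmatrix}0&1\\-1&0\end{bmatrix}w_i+\sum_ja_{ij}(w_j-w_i).$$
Add the compensator of [1], driven by $y_i-w_{i,1}$, with its gains designed for $\omega=1$ and its internal model tuned to $\omega(t)$.

For small $\delta>0$ and $\theta$ near the nominal value, the frozen local loops of each agent share a quadratic Lyapunov function. Each has a zero-error steady state that is linear in $w_i$ and smooth in $\omega$. The deviation from this steady state is driven only by $\dot\omega$ and by the differences $w_j-w_i$, which tend to zero.

All outputs therefore approach $\alpha\cos(\int_0^t\omega+\phi)$ for common constants $\alpha,\phi$. For $\alpha\ne0$, this is not asymptotic to any harmonic signal. Yet the order per agent is bounded, so condition (iii) holds for large $N$.

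## VII. CONCLUSIONS

We have proved a converse to the distributed internal model principle of [1] for square agents with uniform relative degrees, linear time-varying protocols and exponential synchronization. Below a threshold set by the transmission zeros of the whole network, synchronization forces convergence to a common LTI exosystem for almost all parameter values. For single-output agents and relative measurements, a periodic protocol shows that the threshold is exact.

For absolute measurements or several outputs, the two bounds can differ. The gap is $O(N)$ for agents of bounded order, while the threshold is quadratic in $N$ when every agent has a zero. Agents with more inputs than outputs, and controllers that are nonlinear in the measured outputs, are not covered.

## APPENDIX

*Proof of Lemma 3:* (a) Append to $x$ a generator of the harmonic part of $g$. We may then assume that $g$ is negligible. The component of $x$ in the stable subspace is negligible. On the complementary spectral subspace, subtract the negligible solution $-\int_t^\infty e^{A(t-\tau)}g(\tau)\,d\tau$. What remains is a moderate homogeneous solution without stable modes, which is harmonic.

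(b) Let $r$ be the negligible part of $g$. For $k\le l$, the Landau–Kolmogorov inequality in the supremum norm on $[t,t+1]$ gives
$$\|r^{(k)}\|\le C\Big(\|r\|+\|r\|^{1-\frac k{l+1}}\|r^{(l+1)}\|^{\frac k{l+1}}\Big).$$
The right-hand side is negligible. ∎

*Proof of Lemma 4:* By (7), $\bar g$ is of class $C^\ell$, its $\ell$th derivative is locally Lipschitz, and its derivatives up to order $\ell+1$ are moderate. Put $h_0=1$ and $h_k=\det(\bar g^{(a+b)})_{a,b=0}^{k-1}$. Let $k\le\kappa$ be the least index for which $h_{k+1}$ is negligible.

We first show that $\bar g$ is asymptotically harmonic. This is clear if $k=0$, so let $k\ge1$. Then $h_k$ is not negligible. The Desnanot–Jacobi identity gives
$$h_k\ddot h_k-\dot h_k^2=h_{k+1}h_{k-1}.$$
For some $\gamma>0$ and all large $t$, the right-hand side has modulus at most $e^{-8\gamma t}$.

The function $|h_k(t)|e^{\gamma t}$ is unbounded. By taking the first times at which it reaches high levels, we find arbitrarily large $t_0$ with
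$$|h_k(t_0)|\ge e^{-\gamma t_0},\qquad\lambda(t_0)\ge-\gamma,\qquad\text{where }\lambda=\dot h_k/h_k.$$
As long as $|h_k(t)|\ge e^{-2\gamma t}$, we have $|\dot\lambda|\le e^{-4\gamma t}$. For large $t_0$ this implies $\lambda\ge-2\gamma$, and hence $|h_k(t)|\ge e^{\gamma t_0}e^{-2\gamma t}$. The assumed inequality is thus strictly improved, so it persists for all $t\ge t_0$.

Consequently $\lambda$ converges exponentially to some $\lambda_\infty$, and $|h_k|e^{-\lambda_\infty t}$ has a positive limit. Since $h_k$ is moderate and not negligible, $\lambda_\infty=0$. Thus $1/h_k$ is bounded for large $t$.

For such $t$, define $p_0(t),\dots,p_{k-1}(t)$ by $r_0=\dots=r_{k-1}=0$, where
$$r_a=\bar g^{(a+k)}+\sum_{b<k}p_b\,\bar g^{(a+b)}.$$
The Schur complement formula gives $r_k=h_{k+1}/h_k$, which is negligible. Differentiating $r_a=0$ yields
$$\sum_{b<k}\dot p_b\,\bar g^{(a+b)}=-r_{a+1},\qquad a<k.$$
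The matrix of this system has a moderate inverse. Hence each $\dot p_b$ is negligible, and $p_b$ converges exponentially to a constant $p_b^\infty$. From $r_0=0$, the signal $\bar g^{(k)}+\sum_bp_b^\infty\bar g^{(b)}$ is negligible. Lemma 3(a), applied to $(\bar g,\dots,\bar g^{(k-1)})$, shows that $\bar g$ is asymptotically harmonic.

It remains to undo the filter. By Lemma 3(b) and (7), $(1-e^{-1}\mathsf T)^\ell g$ is asymptotically harmonic. If $(1-e^{-1}\mathsf T)g_1$ has harmonic part $g_0$, then $g_1$ differs negligibly from the harmonic signal $\sum_{l\ge0}e^{-l}g_0(t-l)$. Applying this $\ell$ times proves the lemma. ∎

*Proof of Lemma 5:* We use the following published facts.

- Sets defined by quantified polynomial inequalities can be described by finitely many polynomial sign conditions (Tarski–Seidenberg) [15].
- A semialgebraic function $\mu(\varepsilon)\ge0$ that tends to zero as $\varepsilon\downarrow0$ satisfies $\mu(\varepsilon)<\varepsilon^a$ for some $a>0$ and all small $\varepsilon$ [15].
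- For $r\le1$, the $r$-neighborhood of the zeros in a fixed ball of a nonzero polynomial has volume at most $Cr$. The constant depends only on the degree, the dimension and the ball [16].

Let $\mu(\varepsilon)$ be the supremum of those $\delta\in(0,1]$ for which some $\mathcal B(\Lambda,\varepsilon,\delta)$, $\Lambda\in\mathcal X$, contains an open ball of radius $\delta$. Put $\mu(\varepsilon)=0$ if there is no such $\delta$. By the first fact, $\mu$ is semialgebraic.

We claim that $\mu(\varepsilon)\to0$. Otherwise there are $\delta>0$ and sequences $\varepsilon_k\to0$, $\Lambda^k\to\Lambda\in\mathcal X$ and $\theta^k\to\theta^\infty$ such that $\mathcal B(\Lambda^k,\varepsilon_k,\delta)$ contains the ball of radius $\delta$ about $\theta^k$. Every $\theta$ with $|\theta-\theta^\infty|<\delta$ lies in these sets for large $k$. A convergent subsequence of the corresponding vectors $\zeta$ shows that $\theta\in\mathcal B(\Lambda,0,\delta)$. This contradicts Lemma 2.

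By the second fact, for small $\varepsilon$ the closed set $\mathcal B=\mathcal B(\Lambda,\varepsilon,\varepsilon^a)$ contains no open ball of radius $\varepsilon^a$. Each of its points is therefore within $\varepsilon^a$ of its boundary.

By the first fact, the whole family $\mathcal B(\Lambda,\varepsilon,\delta)$ is described by the signs of one finite list of polynomials in $(\Lambda,\varepsilon,\delta,\theta)$. Fix the first three arguments, and multiply together those polynomials that are not identically zero in $\theta$. Where the product is nonzero, all signs are locally constant. The boundary of $\mathcal B$ thus lies in the zero set of a nonzero polynomial whose degree is bounded independently of $\Lambda$ and $\varepsilon$. The third fact gives ${\rm vol}\,\mathcal B\le C\varepsilon^a$. ∎
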